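# Averaging the Future with $N$ Nodes: An Entropy Law for Infinite Horizon Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Korf bounds an infinite horizon stochastic program from below by keeping $T$ levels of the scenario tree and averaging what lies beyond. Every automaton with $N$ states that reads the observations gives a bound of the same kind, a convex program with $N$ decision nodes. We determine how accurate the best such bound is.

The problems are stationary, discounted and convex, with compact constraints, relatively complete recourse and i.i.d. observations taking finitely many values. Errors are measured per period, in units of the oscillation of the value function. Let $H>0$ be the entropy of one observation. In the worst case over all problems and discount factors, the best automaton has error $1/(H^{-1}\log N+O(1))$. Korf's bound has worst-case error exactly $\delta^T$ at discount factor $\delta$.

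If the automaton may depend on the problem, the $O(1)$ changes by at most $O(\log\log N)$, already for polyhedral problems with two state variables. With one state variable, such dependence reduces the error to order $1/N$. We also find the rates for a fixed discount factor and for rare catastrophes.

**Keywords:** infinite horizon, stochastic programming, aggregation, end effects, scenario tree, entropy, cutting planes

## 1. Introduction

An insurer exposed to rare catastrophes has to look far ahead, so its planning model has an infinite scenario tree and a discount factor close to one. A computation can only use finitely many decision nodes. Korf [9, §5.2], following Grinold [6] and Flåm and Wets [5], proposed to keep the first $T$ levels of the tree and to replace each remaining subtree by its discounted average. The resulting programs give lower bounds that increase with $T$.

This is only one way to fold the tree. One may pool any set of dates and scenarios into one node, provided that the next node can be determined from the present node and the next observation. A bonus-malus scale, which sorts claim histories into finitely many classes, is a familiar rule of this type. We ask: *given a budget of $N$ nodes, which folding gives the best bound, and how good is that bound?*

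Write $K$ for the oscillation of the value function, which measures how much the starting state matters. We show that, in the worst case over problems and discount factors, the best attainable error per period is
$$(1+o(1))\,\frac{KH}{\log N}.$$
The number of outcomes affects this leading term only through their entropy, and the dimension does not affect it once it is at least two.

Jensen bounds from aggregated trees are classical, cf. [2], [10]. Relaxations indexed by recent observations appear in [3], and inequalities indexed by automata in [1]. Error bounds in terms of an oscillation go back to MacQueen [12]. The trees we use are Tunstall's parsing trees [14], whose discounted version is used for planning in [4]. The upper bounds below combine these ideas. The main contribution is the converse, which holds for all automata, including randomized ones, and which we have not found in the literature. It also applies to cutting plane models, whose known complexity bounds [8], [11], [15] depend on Lipschitz constants. It says nothing about other methods, such as statistical estimation.

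Section 2 sets up the averaging schemes. Section 3 bounds the error of a scheme in which the leaves of a tree are pooled and sent back to a root.

Section 4 constructs polyhedral problems in the plane that detect what a scheme has forgotten. These give the exact worst cases of Korf's scheme and of the scheme of §3.

Section 5 contains the entropy law, a version that is uniform in the probabilities, and the rates for other ranges of the discount factor.

Section 6 shows that cutting plane models are dominated by averaging schemes, and treats problems with one state variable.

The costs in §4 are steep. Section 7 shows that, for schemes chosen independently of the problem data, the order $1/\log N$ persists for quadratic costs with a uniformly Lipschitz value function.

## 2. Averaging schemes

The observations $\xi_1,\xi_2,\dots$ are i.i.d. in $\{1,\dots,L\}$, where $L\ge2$, with probabilities $p_i>0$. Logarithms are natural, and $H=\sum_ip_i\log(1/p_i)$. A *word* $w$ is a finite string of outcomes. We write $|w|$ for its length, $p(w)$ for its probability, and
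$$g(w)=\delta^{|w|}p(w),$$
where $\delta\in(0,1)$ is the discount factor.

A *problem* $P$ consists of a cost $c$, affine dynamics and an initial state $x_0\in\mathbb R^s$:
$$\text{minimize }\sum_v g(v)\,c(x_v,u_v)\quad\text{subject to}\quad x_\emptyset=x_0,\quad x_{vi}=A_ix_v+B_iu_v+b_i,$$
where $v$ runs over all words. We make two assumptions throughout.

(i) The cost $c$ is convex and lsc, and it is bounded on its domain, which is compact.

(ii) Let $X$ be the projection of $\operatorname{dom}c$ on the state space. Then $x_0\in X$, and $A_ix+B_iu+b_i\in X$ for all $(x,u)\in\operatorname{dom}c$ and all $i$.

In the language of [9], the domain of the value function is known a priori and is built into $c$. The value function $Q:X\to\mathbb R$ is then convex and lsc. It is the fixed point of the contraction
$$Wh(x)=\inf_u\Big\{c(x,u)+\delta\sum_ip_i\,h(A_ix+B_iu+b_i)\Big\}.$$
Put $\operatorname{osc}Q=\sup_XQ-\inf_XQ$. This stays bounded as $\delta\to1$ if, for example, every state can be steered to every other in a fixed number of periods.

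**Definition 2.1** (averaging scheme). *A scheme $\mathcal A$ consists of a finite set of nodes, an initial node $q_0$, and probabilities $\kappa(q'\,|\,q,i)$ of moving from $q$ to $q'$ when outcome $i$ is observed.*

Let $q_t$ be the node after $t$ observations. Take an independent date $\tau$ with $\Pr(\tau=t)=(1-\delta)\delta^t$, and put $\mathbf v=\xi_1\cdots\xi_\tau$ and $\mathbf q=q_\tau$. Then
$$\Pr(\mathbf v=v)=(1-\delta)g(v),\qquad \Pr(\mathbf v\text{ ends with }w)=g(w).\tag{1}$$
The *mass* of a node is $\pi_q=\Pr(\mathbf q=q)$. Nodes of mass zero are discarded.

The *averaged program* has one pair $(x_q,u_q)$ for each node. With $y_{qi}=A_ix_q+B_iu_q+b_i$, it reads
$$\begin{aligned}&\text{minimize }\frac1{1-\delta}\sum_q\pi_q\,c(x_q,u_q)\\&\text{subject to }\ \pi_{q'}x_{q'}=(1-\delta)\mathbf 1_{\{q'=q_0\}}\,x_0+\delta\sum_{q,i}\pi_qp_i\,\kappa(q'\,|\,q,i)\,y_{qi}\quad\text{for all }q'.\end{aligned}\tag{2}$$
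We call the terms on the right with nonzero coefficient the *inflows* of $q'$. Their coefficients add up to $\pi_{q'}$, so $x_{q'}$ is a weighted mean. Let $Q_{\mathcal A}$ be the optimal value of (2), and put
$$\operatorname{gap}(\mathcal A,P)=(1-\delta)\big(Q(x_0)-Q_{\mathcal A}\big).$$

**Theorem 2.2** (lower bounds). *For any feasible policy, the conditional means $\bar x_q=E[x_{\mathbf v}\,|\,\mathbf q=q]$ and $\bar u_q=E[u_{\mathbf v}\,|\,\mathbf q=q]$ are feasible in (2). Moreover, $Q_{\mathcal A}\le Q(x_0)$.*

**Proof.** Split $E[x_{\mathbf v}\mathbf 1_{\{\mathbf q=q'\}}]$ according to whether $\tau=0$. Given $\tau\ge1$, the history and node one period earlier have the law of $(\mathbf v,\mathbf q)$, and the last observation is independent of them. This gives (2). By Jensen's inequality, $\sum_q\pi_qc(\bar x_q,\bar u_q)\le Ec(x_{\mathbf v},u_{\mathbf v})$. By (1), the right side is $1-\delta$ times the cost of the policy. □

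Korf's problem $P_F^T$, for $T\ge1$, is the case in which the nodes are the words of length at most $T$, each observation is appended, and the words of length $T$ are absorbing. We denote this scheme by $\mathcal K_T$.

Since the gap scales with the cost, we normalize it as follows:
$$e_N(\delta)=\inf_{\mathcal A}\sup_P\operatorname{gap}(\mathcal A,P),\qquad e_N^s(\delta)=\sup_{P:\ \dim\le s}\ \inf_{\mathcal A}\operatorname{gap}(\mathcal A,P).$$
Here $\mathcal A$ has at most $N$ nodes, and $P$ has discount factor $\delta$ and $\operatorname{osc}Q\le1$. In $e_N$, the scheme may depend only on $p$ and $\delta$, and must work in all dimensions. In $e_N^s$, the state has dimension at most $s$ and the scheme may be tailored to the problem. Thus $e_N^1\le e_N^2\le\dots\le e_N$. We write $\bar e_N$ and $\bar e_N^s$ for the suprema over $\delta$.

## 3. Recycling the tree

Say that a node *merges* if it has more than one inflow. Accuracy is lost only at such nodes.

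**Lemma 3.1** (loss at merging nodes). *If the merging nodes have total mass $\mu$, then $\operatorname{gap}(\mathcal A,P)\le\mu\operatorname{osc}Q$.*

**Proof.** Take a feasible point of (2) with finite cost. By (ii), all $y_{qi}$ lie in $X$, and
$$c(x_q,u_q)\ge Q(x_q)-\delta\sum_ip_iQ(y_{qi}).$$
Multiply by $\pi_q$, sum, and group the terms by the node into which they flow. This gives
$$\sum_q\pi_qc(x_q,u_q)\ge(1-\delta)Q(x_0)-\sum_q\pi_qJ_q,$$
where $J_q$ is the weighted mean of $Q$ over the inflows of $q$, minus $Q(x_q)$. We have $J_q\le\operatorname{osc}Q$, and $J_q=0$ if there is only one inflow. □

Let $S$ be a finite set of words containing $\emptyset$. It is a *forward tree* if it contains all prefixes of its words. Its boundary $\partial S$ then consists of the words $wi\notin S$ with $w\in S$. It is a *backward tree* if it contains all suffixes of its words, and then its boundary consists of the words $iw\notin S$ with $w\in S$. It is *two-sided* if it is both. Put
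$$\Lambda_\delta(S)=\sum_{w\in S}g(w),\qquad\Lambda(S)=\sum_{w\in S}p(w),\qquad\varepsilon_\delta(S)=\frac1{\Lambda_\delta(S)}-(1-\delta).$$

**Lemma 3.2** (weights of trees). *Let $S$ be a forward or a backward tree.*

(a) $|S|\le|\partial S|\le L|S|$, *and* $\sum_{w\in\partial S}g(w)=1-(1-\delta)\Lambda_\delta(S)$.

(b) *The numbers $p(w)$, $w\in\partial S$, form a probability distribution of entropy $H\Lambda(S)$.*

(c) *If $S$ is two-sided, then $\varepsilon_\delta(S)\le1/\Lambda(S)$ for every $\delta$.*

(d) *For $0<\theta\le1$, the set $S(\theta)=\{w:p(w)\ge\theta\}$ is a two-sided tree, and*
$$|S(\theta)|\le\frac1{\theta p_{\min}},\qquad\log\frac1\theta\le H\Lambda(S(\theta))\le\log\frac1{\theta p_{\min}}.$$

**Proof.** Reversing words preserves their weights, so we may take $S$ forward.

For (a), note that $|\partial S|=1+(L-1)|S|$. Both sides of the identity equal $\Pr(\mathbf v\notin S)$.

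For (b), let $\sigma$ be the first time at which $\xi_1\cdots\xi_\sigma\notin S$. This word has the stated distribution, and $E\sigma=\Lambda(S)$. Wald's identity applied to $\sum_{t\le\sigma}\log(1/p_{\xi_t})$ gives its entropy.

For (c), let $a_t$ be the total probability of the words of length $t$ in $S$. Two-sidedness gives $a_{j+k}\le a_ja_k$. Hence
$$\Lambda-\Lambda_\delta=(1-\delta)\sum_{j\ge0}\delta^j\sum_{k\ge1}a_{j+k}\le(1-\delta)\Lambda_\delta\Lambda,$$
and we divide by $\Lambda_\delta\Lambda$.

For (d), every boundary word has probability in $[\theta p_{\min},\theta)$. Apply (a) and (b). □

For a forward tree $S$, define the *recycling scheme* $\mathcal R(S)$ on the nodes $S\times\{1,2\}$. It starts at $(\emptyset,1)$. On outcome $i$ it moves from $(w,j)$ to $(wi,j)$ if $wi\in S$, and to $(\emptyset,2)$ otherwise. The first copy of the tree is used once, and the second is used over and over.

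**Theorem 3.3** (error of recycling). *For every problem, $\operatorname{gap}(\mathcal R(S),P)\le\varepsilon_\delta(S)\operatorname{osc}Q$.*

**Proof.** Only $(\emptyset,2)$ merges. With $\beta=\sum_{w\in\partial S}g(w)$, its mass is $(1-\delta)(\beta+\beta^2+\cdots)$. By Lemma 3.2(a), this equals $\beta/\Lambda_\delta(S)=\varepsilon_\delta(S)$. Apply Lemma 3.1. □

## 4. Test problems in the plane

To show that no scheme does much better, we encode the history as a point on a parabola. Pooling histories with different recent parts moves the state off the parabola, and the cost is designed to reward this.

**Theorem 4.1** (test problems). *Let $S$ be a backward tree, and let $0<\rho<1/(4L^2)$. There is a problem $P$ without controls, with a polygon $X\subset\mathbb R^2$, a piecewise linear cost and $\operatorname{osc}Q\le1$, such that every scheme satisfies*
$$\operatorname{gap}(\mathcal A,P)\ge\frac{1-m_\rho-(1-\delta)\Lambda_\delta(S)-\rho}{\Lambda_\delta(S)+2\rho/(1-\delta)}.\tag{3}$$
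*Here $m_\rho$ is the total mass of the nodes $q$ for which some $w\in\partial S$ satisfies*
$$\Pr(\mathbf v\text{ ends with }w\,|\,\mathbf q=q)>1-4L^2\rho.$$

**Proof.** *Dynamics.* For $i=0,1,\dots,L$, put $a_i=(1-\rho)i/L$ and
$$\Phi_i(z,y)=\big(a_i+\rho z,\ a_i^2+2a_i\rho z+\rho^2y\big).$$
On outcome $i\ge1$ the state moves by $\Phi_i$. The map $\Phi_0$ is auxiliary. Each $\Phi_i$ multiplies $y-z^2$ by $\rho^2$. For a word $v$, let $\Phi_v$ be the composition in chronological order.

Start at $x_0=(0,0)$. Then $x_v=(z_v,z_v^2)$, where
$$z_v=(1-\rho)\sum_{j\ge0}\rho^j\,v_{-j}/L.$$
Here $v_{-j}$ is the letter $j$ places before the last one, and $v_{-j}=0$ for $j\ge|v|$.

If $v$ does not end with $w$, the first disagreement occurs at some $j<|w|$. Therefore
$$|z_v-z_w|\ge\frac{(1-\rho)\rho^j}L-\rho^{j+1}\ge\frac{\rho^{|w|-1}}{2L}.\tag{4}$$

*State space.* Let $\Delta$ be the triangle with vertices $(0,0)$, $(1,1)$ and $(\frac12,0)$. Its image under $\Phi_i$ has vertices $(\alpha,\alpha^2)$, $(\alpha',\alpha'^2)$ and $(\frac{\alpha+\alpha'}2,\alpha\alpha')$ for some $\alpha,\alpha'\in[0,1]$. Thus $\Phi_i\Delta\subset\Delta$.

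Let $n$ be the greatest length of a word in $\partial S$. Let $X$ be the convex hull of the triangles $\Phi_v\Delta$, with $v$ ranging over $\{0,\dots,L\}^n$. Then $x_0\in X\subset\Delta$ and $\Phi_iX\subset X$. The function $y-z^2$ is concave and is at least $-\frac14$ on $\Delta$, so it is at least $-\rho^{2n}/4$ on $X$.

*Cost.* For $w\in\partial S$ define the affine function
$$\ell_w(z,y)=\frac{y-2z_wz+z_w^2}{\rho^{2|w|-1}}=\frac{(y-z^2)+(z-z_w)^2}{\rho^{2|w|-1}}.$$
Put $\psi=\min\{1,\min_w\ell_w\}$, and take $c=-\psi$ on $X$.

On $X$ we have $\psi\ge-\rho$. We also have $\ell_w(\Phi_w(z,y))=\rho y\le\rho$. Every word $v\notin S$ ends with a word of $\partial S$, so $\psi\le\rho$ on $\Phi_vX$. Summing over all words gives, for every $x\in X$,
$$-\frac\rho{1-\delta}\le-Q(x)\le\Lambda_\delta(S)+\frac\rho{1-\delta}.\tag{5}$$

*The averaged program.* By (4), the conditional means satisfy
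$$\ell_w(\bar x_q)=\frac{E[(z_{\mathbf v}-z_w)^2\,|\,\mathbf q=q]}{\rho^{2|w|-1}}\ge\frac{\Pr(\mathbf v\text{ does not end with }w\,|\,\mathbf q=q)}{4L^2\rho}.$$
So $\psi(\bar x_q)\ge0$ at every node, and $\psi(\bar x_q)=1$ at every node not counted in $m_\rho$. Theorem 2.2 gives $(1-\delta)Q_{\mathcal A}\le-(1-m_\rho)$.

Together with (5), this shows that the gap is at least the numerator in (3). By (5), $\operatorname{osc}Q$ is at most the denominator. Divide the cost by the denominator. □

Say that a node $q$ *knows* a word $w$ if $\Pr(\mathbf v\text{ ends with }w\,|\,\mathbf q=q)=1$. The words known by one node are the suffixes of a single word. Hence the words known by at least one node form a backward tree $S_{\mathcal A}$.

**Corollary 4.2** (exact worst cases). *Take suprema over the problems with $\operatorname{osc}Q\le1$.*

(a) *Every scheme satisfies $\sup_P\operatorname{gap}(\mathcal A,P)\ge\varepsilon_\delta(S_{\mathcal A})$.*

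(b) *If $S$ is two-sided, then $\sup_P\operatorname{gap}(\mathcal R(S),P)=\varepsilon_\delta(S)$.*

(c) $\sup_P\operatorname{gap}(\mathcal K_T,P)=\delta^T$.

**Proof.** For a fixed scheme and small $\rho$, the number $m_\rho$ is the mass of the nodes that know a word of $\partial S$. For $S=S_{\mathcal A}$ this mass is zero. Letting $\rho\to0$ in (3) gives (a).

For (b), note that for each $i$ the forward boundary of $S$ contains a word $ii\cdots i$. So $(\emptyset,2)$ knows only $\emptyset$, and each node $(w,j)$ knows exactly the suffixes of $w$. Thus $S_{\mathcal R(S)}=S$. Combine (a) with Theorem 3.3.

In (c), the merging nodes are the absorbing ones. Their mass is $\delta^T$, so Lemma 3.1 gives the upper bound. For the lower bound take $S=\{\emptyset\}$. The nodes that know the last letter are those of depths $1,\dots,T-1$, of total mass $\delta-\delta^T$. The right side of (3) therefore tends to $\delta^T$. □

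So Korf's scheme needs $T\ge\log(1/\eta)/\log(1/\delta)$ levels to guarantee a gap of $\eta$, and its size is unbounded as $\delta\to1$. By Lemma 3.2(c), a two-sided recycling scheme has no such defect.

To obtain one problem that defeats all schemes at once, we need to know that no node can exclude short histories.

**Lemma 4.3** (short histories). *In a scheme with at most $N$ nodes, $\Pr(\tau<N\,|\,\mathbf q=q)\ge(1-\delta)^N$ for every node $q$.*

**Proof.** The nodes $q_t$ form a Markov chain. Give a walk of length $t$ the weight $\delta^t$ times its probability. Then $\pi_q/(1-\delta)$ is the total weight of the walks from $q_0$ to $q$.

Cut such a walk at its last visit to $q_0$, then at its last visit to the node that follows, and so on. This represents it as a path without repeated nodes, with one closed walk attached at each of its at most $N$ nodes. The closed walks at a given node have total weight at most $1/(1-\delta)$, and the path has length less than $N$. Hence $\pi_q\le(1-\delta)^{-N}\Pr(\tau<N,\ \mathbf q=q)$. □

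**Corollary 4.4** (bounds for tailored schemes). *Let $S$ be a backward tree such that every $w\in\partial S$ has $g(w)\le\theta$ or $|w|\ge N$. Then*
$$e_N^2(\delta)\ge\frac{1-N\theta}{\Lambda_\delta(S)}-(1-\delta).$$

**Proof.** Take $4L^2\rho\le(1-\delta)^N$. By Lemma 4.3, no node is counted in $m_\rho$ because of a word of length at least $N$. If $q$ is counted because of a word with $g(w)\le\theta$, then (1) gives $(1-4L^2\rho)\pi_q\le\theta$. Thus $m_\rho\le N\theta/(1-4L^2\rho)$ for all schemes with at most $N$ nodes. Let $\rho\to0$ in (3). □

## 5. The entropy law

### 5.1 Bounds for all discount factors

**Theorem 5.1** (entropy law). *Fix $p$ and $s\ge2$. As $N\to\infty$,*
$$\frac1{\bar e_N}=\frac{\log N}H+O(1),\qquad\frac1{\bar e_N^s}=\frac{\log N}H+O(\log\log N).$$
*The upper bound on the error is achieved by a recycling scheme that depends only on $p$ and $N$.*

**Proof.** Let $n=\lfloor N/2\rfloor$ and $\theta=1/(np_{\min})$, with $N$ so large that $\theta<1$. By Lemma 3.2(d), $\mathcal R(S(\theta))$ has at most $N$ nodes. Theorem 3.3 and Lemma 3.2(c),(d) give
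$$\bar e_N^s\le\bar e_N\le\frac H{\log(np_{\min})}.$$

Now let $\mathcal A$ be any scheme with at most $N$ nodes. The words known by one node are nested suffixes. Those among them with probability below $1/N$ therefore have total probability at most $1/(N(1-p_{\max}))$. Summing over the nodes, we get
$$\Lambda_\delta(S_{\mathcal A})\le\Lambda(S(1/N))+\frac1{1-p_{\max}}\le\frac{\log(N/p_{\min})}H+\frac1{1-p_{\max}}.$$
This bound depends on neither $\mathcal A$ nor $\delta$. Apply Corollary 4.2(a) and let $\delta\to1$. This proves the first formula.

For the second, apply Corollary 4.4 to $S(\theta)$ with $\theta=1/(N\log N)$, and let $\delta\to1$. By Lemma 3.2(d),
$$\bar e_N^2\ge\Big(1-\frac1{\log N}\Big)\frac H{\log(N\log N/p_{\min})}.\qquad\square$$

### 5.2 Rare catastrophes

The remainder terms above depend on $p$, and they are large when an outcome is rare. The next estimate is uniform in $p$.

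**Theorem 5.2** (uniformity in the probabilities). *There is an absolute constant $C$ such that, for all $p$ and all $N\ge2$,*
$$\frac14\Big(\frac1N+\frac H{\log(2LN^2)}\Big)\le\bar e_N^2\le\bar e_N\le C\Big(\frac1N+\frac H{\log N}\Big).$$

**Proof.** For the lower bound, let $S=\{w:|w|<N,\ p(w)\ge1/(2N)\}$. Then $\Lambda(S)\le N$, and so $|S|\le2N^2$. Lemma 3.2(a),(b) gives $H\Lambda(S)\le\log(2LN^2)$. Corollary 4.4 with $\theta=1/(2N)$ and $\delta\to1$ gives $\bar e_N^2\ge1/(2\Lambda(S))$, which implies the claim.

For the upper bound we may assume $N\ge4$, since Lemma 3.1 bounds every gap by one. Let $S$ consist of the $n=\lfloor N/2\rfloor$ most probable words, with ties broken arbitrarily. This is a two-sided tree, so $\bar e_N\le1/\Lambda$, where $\Lambda=\Lambda(S)$.

Every boundary word has probability at most $\min_{w\in S}p(w)\le\Lambda/n$. Hence
$$H\Lambda\ge\log(n/\Lambda).\tag{6}$$
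Put $r=1-p_{\max}$. Then $H\ge r$ and $H\ge r\log(1/r)$. Comparing $S$ with the words that repeat a most probable letter, we also have
$$\Lambda\ge\sum_{j<n}(1-r)^j\ge\tfrac12\min\{n,1/r\}.\tag{7}$$

There are three cases.

- If $n\le r^{-4}$, then $r\le4H/\log n$, and (7) gives the bound.
- If $\Lambda\le\sqrt n$, then (6) gives $1/\Lambda\le2H/\log n$.
- Otherwise $1/\Lambda<n^{-1/2}\le rn^{-1/4}\le4H/\log n$. □

Suppose that there are two outcomes, one of them a catastrophe of probability $r\le\frac12$. The best worst-case gap is then of order
$$\frac1N+\frac{r\log(1/r)}{\log N}.$$
A catastrophe that costs about $\operatorname{osc}Q$ contributes about $r\operatorname{osc}Q$ per period. To guarantee an error of a small fraction $\eta$ of this amount, for all discount factors, $N=(1/r)^{\Theta(1/\eta)}$ nodes are necessary and sufficient. For fixed $\eta$, this is polynomial in the return period.

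### 5.3 Dependence on the discount factor

**Theorem 5.3** (other regimes). *Fix $p$ and $s\ge2$, and let $e$ stand for either $e_N(\delta)$ or $e_N^s(\delta)$.*

(a) *If $N\to\infty$ and $(1-\delta)\log N/H\to t\in[0,\infty)$, then*
$$e\,\frac{\log N}H\to\frac t{\exp(t)-1},$$
*where the limit is read as $1$ at $t=0$.*

(b) *If $\delta$ is fixed, then $e=\Theta(N^{1-1/a})$, where $a\in(0,1)$ solves $\sum_i(\delta p_i)^a=1$.*

**Proof.** (a) Both trees $S(\theta)$ in the proof of Theorem 5.1 have $\log(1/\theta)\sim\log N$. Let $\sigma$ be the exit time from either of them. The ratio $H\sigma/\log N$ is bounded, and it tends to one in probability by the law of large numbers. Therefore
$$\Lambda_\delta=E\sum_{j<\sigma}\delta^j\sim\frac{\log N}H\cdot\frac{1-\exp(-t)}t,$$
with the last factor read as $1$ at $t=0$. Insert this in Theorem 3.3 and Corollary 4.4. In the latter, the term $N\theta/\Lambda_\delta$ is $o(1/\log N)$.

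(b) Let $S=\{w:g(w)\ge\theta\}$ with $\theta\le1$, and put $d=\delta p_{\min}$. Boundary words satisfy $d\theta\le g(w)<\theta$. Lemma 3.2(b), applied to the probabilities $(\delta p_i)^a$, gives $\sum_{\partial S}g(w)^a=1$. With $\beta=\sum_{\partial S}g(w)$, it follows that
$$|S|\le(d\theta)^{-a},\qquad(d\theta)^{1-a}\le\beta\le\theta^{1-a}.$$

For the upper bound, take $N$ large and choose $(d\theta)^{-a}=\lfloor N/2\rfloor$. Theorem 3.3 gives $e\le\beta/\Lambda_\delta\le\theta^{1-a}$.

For the lower bound, choose $N\theta=\frac12(d\theta)^{1-a}$. Corollary 4.4 gives
$$e\ge\frac{\beta-N\theta}{\Lambda_\delta}\ge\frac{1-\delta}2(d\theta)^{1-a}.$$
In both cases $\theta$ is of order $N^{-1/a}$. □

By Corollary 4.2(c), Korf's scheme has worst-case gap of order $N^{-\log(1/\delta)/\log L}$. Since $\sum_ip_i^a\le L^{1-a}$, with equality only for uniform $p$, this exponent is optimal exactly when the outcomes are equally likely.

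## 6. Cutting planes and scalar states

A cutting plane model certifies itself as a lower bound through the inequality $h\le Wh$. Randomized schemes can reproduce any such certificate.

**Theorem 6.1** (schemes from cuts). *Let $h$ be the maximum of $N$ affine functions, and suppose that $h\le Wh+\eta$ on $X$. Then some scheme with at most $N$ nodes has*
$$(1-\delta)Q_{\mathcal A}\ge(1-\delta)h(x_0)-\eta.$$
*In particular, if a maximum $h$ of $N$ affine functions satisfies $h\le Q\le h+\eta$ on $X$, then some scheme with at most $N$ nodes has gap at most $\eta$.*

**Proof.** Write $h=\max_q\ell_q$, and choose $q_0$ with $\ell_{q_0}(x_0)=h(x_0)$. For fixed $q$, consider
$$c(x,u)+\delta\sum_{i,q'}p_i\,\kappa(q'\,|\,q,i)\,\ell_{q'}(A_ix+B_iu+b_i)-\ell_q(x).$$
This is convex and lsc in $(x,u)$ on the compact convex set $\operatorname{dom}c$. It is affine in $\kappa(\cdot\,|\,q,\cdot)$, which ranges over a product of simplices. Its maximum over $\kappa$ is at least $Wh(x)-h(x)\ge-\eta$. By the minimax theorem [13], one choice of $\kappa(\cdot\,|\,q,\cdot)$ makes it at least $-\eta$ for all $(x,u)$.

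These choices define the scheme. Evaluate the inequalities at a feasible point of (2) with finite cost, multiply by $\pi_q$, and sum. Since each $\ell_{q'}$ is affine, the constraints in (2) cancel all terms involving the $\ell$'s except $-(1-\delta)\ell_{q_0}(x_0)$. This proves the first claim.

For the second, $Wh\ge Q-\delta\eta\ge h-\delta\eta$, and $h(x_0)\ge Q(x_0)-\eta$. □

Consider any method that starts from the constant $\min c/(1-\delta)$ and repeatedly adds to its model $h$ an affine minorant of $Wh$. By monotonicity of $W$, all its models satisfy $h\le Wh$. Theorems 6.1 and 5.1 therefore give, for each $N$, a polyhedral problem in the plane with $\operatorname{osc}Q\le1$ on which every such model with $N$ pieces has
$$(1-\delta)\big(Q(x_0)-h(x_0)\big)\ge(1-o(1))\frac H{\log N}.$$
This holds however the cuts are chosen, even though accuracy is demanded only at $x_0$.

Two state variables are needed for this. When the state is a single number, such as an insurer's wealth, the entropy plays no role.

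**Theorem 6.2** (one state variable). *For all $p$ and $N$, we have $1/N\le\bar e_N^1\le2/N$.*

**Proof.** Let $\operatorname{osc}Q\le1$ and $m=\lceil N/2\rceil$. Being convex and lsc on a compact interval, $Q$ is continuous. Fix a minimizer, and put $t_j=\min Q+j/m$.

For $j=1,\dots,m-1$, and for each side of the minimizer on which $Q$ exceeds $t_j$, take a supporting line at the point on that side where $Q=t_j$. Add the constant $t_0$. The maximum $h$ of these at most $2m-1\le N$ functions satisfies $h\le Q$. It also satisfies $h\ge t_j$ wherever $Q>t_j$. Thus $Q\le h+1/m$, and Theorem 6.1 gives the upper bound.

For the lower bound, let $X=[0,1]$ and $x_0=1$, and let the state be multiplied by $\rho$ in every period. Take $c=-\psi$ with $\psi(x)=\min\{1,x/\rho^{N-1/2}\}$. With $\Lambda=(1-\delta^N)/(1-\delta)$, we have
$$0\le-Q\le\Lambda+\frac{\sqrt\rho}{1-\delta}.$$
By Lemma 4.3, every node of a scheme with at most $N$ nodes has $\bar x_q\ge(1-\delta)^N\rho^{N-1}$. If $\sqrt\rho\le(1-\delta)^N$, then $\psi(\bar x_q)=1$ for all $q$. Normalizing the cost and letting $\rho\to0$ gives $e_N^1(\delta)\ge1/\Lambda-(1-\delta)$. This tends to $1/N$ as $\delta\to1$. □

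## 7. Quadratic costs

The test problems of §4 have large Lipschitz constants. For tailored schemes this is unavoidable. If $Q$ is $1$-Lipschitz on a subset of the unit ball of $\mathbb R^s$, then supporting planes at the points of a net, together with Theorem 6.1, give a gap of $O(N^{-1/s})$.

For schemes that are fixed in advance, as Korf's is, regularity does not change the order of the error. The reason is that $N$ nodes cannot track all Fourier coefficients of the recent past.

Choose numbers $\varphi_1,\dots,\varphi_L$ with mean zero and variance one under $p$, and let $M=\max_i|\varphi_i|$.

**Theorem 7.1** (regular problems). *Let $N\ge2$, $k=\lceil800M^2\log N\rceil$ and $\gamma=1/(8k)$, and suppose that $\delta\ge1-\gamma$. For every scheme with at most $N$ nodes, there is a problem $P$ without controls such that*
$$\operatorname{gap}(\mathcal A,P)\ge10^{-4}/k.$$
*In this problem $X$ is the unit ball of $\mathbb R^4$, the dynamics are contractions, $c(x)=\gamma|x|^2/4$, and $Q$ is $\frac12$-Lipschitz. In particular, $\operatorname{osc}Q\le1$.*

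**Proof.** *The problems.* Identify $\mathbb R^4$ with $\mathbb C^2$. Define $\alpha_i\in[-\frac\pi2,\frac\pi2]$ by $\sin\alpha_i=\sqrt\gamma\,\varphi_i$. For a complex number $\zeta$ of modulus one, put
$$A_i=(1-\gamma)\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}\begin{pmatrix}\cos\alpha_i&-\sin\alpha_i\\\sin\alpha_i&\cos\alpha_i\end{pmatrix},\qquad b_i=\begin{pmatrix}\gamma\\0\end{pmatrix}.$$
The unit ball is invariant, and distances contract by the factor $1-\gamma$. Since $c$ is $\gamma/2$-Lipschitz, $Q$ is $\frac12$-Lipschitz.

Let $a=\sum_ip_i\cos\alpha_i$, which lies in $[1-\gamma,1]$. The mean of the $A_i$ is $(1-\gamma)a\operatorname{diag}(1,\zeta)$. Start from $x_0=(m,0)$, where
$$m=\frac\gamma{1-(1-\gamma)a}\in[\tfrac12,1].$$
Then the mean state equals $x_0$ at all dates. If $Z$ is the second coordinate of $x_{\mathbf v}$, Theorem 2.2 gives
$$\operatorname{gap}(\mathcal A,P)\ge\frac\gamma4\,\big\|Z-E[Z\,|\,\mathbf q]\big\|_2^2.\tag{8}$$

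*Correlation with the past.* For $0\le j<k$, let $F_j=\varphi_{\xi_{\tau-j}}$ if $\tau>j$, and $F_j=0$ otherwise. These variables are orthogonal and have norms at most one. By independence of the observations,
$$E[ZF_j]=m\sqrt\gamma\,\big(\delta(1-\gamma)\zeta\big)^{j+1}a^j.$$
Put $Y=\sum_{j<k}\zeta^{j+1}F_j$. Then $\|Y\|_2\le\sqrt k$. Since $(1-\gamma)^{3k}\ge\frac58$, we also have
$$E[Z\overline Y]\ge\tfrac12\sqrt\gamma\cdot\tfrac58k\ge0.11\sqrt k.\tag{9}$$

*Choice of $\zeta$.* We use the standard argument behind Chang's inequality, cf. [7]. Let $F=(F_0,\dots,F_{k-1})$ and $f_q=E[F\,|\,\mathbf q=q]$. By Jensen's inequality and Hoeffding's lemma, for every $\lambda\in\mathbb R^k$,
$$\pi_q\exp(\lambda\cdot f_q)\le E\exp(\lambda\cdot F)\le\exp(M^2|\lambda|^2/2).$$
Taking $\lambda=f_q/M^2$ gives $|f_q|^2\le2M^2\log(1/\pi_q)$. Therefore
$$\sum_q\pi_q|f_q|^2\le2M^2\log N\le k/400.$$
By Parseval's identity, the left side is the mean of $\|E[Y\,|\,\mathbf q]\|_2^2$ over the unit circle of $\zeta$'s. Choose $\zeta$ so that $\|E[Y\,|\,\mathbf q]\|_2\le0.05\sqrt k$.

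Since $|Z|\le1$, inequality (9) now yields
$$\Big|E\big[(Z-E[Z\,|\,\mathbf q])\,\overline Y\big]\Big|\ge0.06\sqrt k.$$
Hence $\|Z-E[Z\,|\,\mathbf q]\|_2\ge0.06$. By (8), the gap is at least $0.0036/(32k)>10^{-4}/k$. □

For this regular class, Theorems 7.1 and 5.1 determine the order $1/\log N$, but not its constant. We have also not determined the best rate in dimension one for schemes that must be fixed in advance.

## References

[1] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo & M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control and Optimization* 52 (2014), 687–717.

[2] J. R. Birge, "Aggregation bounds in stochastic linear programming," *Mathematical Programming* 31 (1985), 25–41.

[3] D. B. Brown & J. Zhang, "Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality," *Operations Research* 70 (2022).

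[4] L. Buşoniu & R. Munos, "Optimistic planning for Markov decision processes," *Proceedings of AISTATS*, 2012.

[5] S. Flåm & R. Wets, "Finite horizon approximates of infinite horizon stochastic programs," in *Stochastic Optimization*, Lecture Notes in Control and Information Sciences 81, Springer, 1986, 337–350.

[6] R. C. Grinold, "Model building techniques for the correction of end effects in multistage convex programs," *Operations Research* 31 (1983), 407–431.

[7] R. Impagliazzo, C. Moore & A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Mathematics* 28 (2014), 173–176.

[8] C. Ju & G. Lan, "Dual dynamic programming for stochastic programs over an infinite horizon," arXiv:2303.02024.

[9] L. A. Korf, "Insurer's portfolios of risks: approximating infinite horizon stochastic dynamic optimization problems," IIASA Interim Report IR-98-061, 1998.

[10] D. Kuhn, "Aggregation and discretization in multistage stochastic programming," *Mathematical Programming* 113 (2008), 61–94.

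[11] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713.

[12] J. MacQueen, "A modified dynamic programming method for Markovian decision problems," *J. Mathematical Analysis and Applications* 14 (1966), 38–43.

[13] M. Sion, "On general minimax theorems," *Pacific J. Mathematics* 8 (1958), 171–176.

[14] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. Thesis, Georgia Institute of Technology, 1967.

[15] S. Zhang & X. A. Sun, "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," *Mathematical Programming* 196 (2022), 935–985.
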